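# A Short Proof that Periodic Assignment for Low Latency is FPT on Star Routed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Cloud-RAN, antennas exchange periodic messages with distant processing units. The problem PALL asks for sending and waiting times that avoid all collisions and meet given deadlines. Barth, Guiraud and Strozecki proved that PALL is fixed-parameter tractable on star routed networks, with the number $n$ of routes as parameter. Their algorithm solves $2^n(n!)^2$ linear programs. We give a short, self-contained proof of this theorem that uses only additions and comparisons modulo the period. It also applies when messages have different sizes. For messages of equal size on star routed networks, a refinement runs in time $4^{n+o(n)}\,n!$, up to a factor polynomial in the input size.

## 1 Introduction

A Cloud Radio Access Network (C-RAN) separates each antenna from the unit that processes its signal. Once per period, the antenna sends a datagram, and the answer must come back before a deadline. In a *star routed network*, all antennas use one full-duplex link, so a datagram competes with the others twice, once in each direction. The operator chooses when each datagram leaves and how long its answer waits in the processing unit. Deciding whether these choices can avoid every collision and respect every deadline is the problem PALL of Barth, Guiraud and Strozecki [1].

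The period and the delays are large numbers, while the routes are few. The most general exact result of [1], and the subject of this article, is that PALL on star routed networks is fixed-parameter tractable (FPT) in the number $n$ of routes. This means that an instance $I$ can be solved in time $f(n)\,|I|^{O(1)}$ for some computable function $f$.

### Related works

The proof in [1, Section 5.5] first makes the network canonical and confines all times to two periods. It then guesses which answers fall in the second period, and the order of the datagrams in each direction. Each guess gives a linear program, whose solution is rounded to integers.

For the case without waiting, called PAZL, the same article uses another method [1, Section 4.3], which also appears in [2]. Whole routes are shifted until they touch one another, and the resulting *compact* assignments are enumerated. This is the algorithm `ESCA`, of complexity $O(4^n n!)$. The conclusion of [1] asks for a comparable algorithm for PALL. We take the idea of shifting from this work.

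PALL is a special case of the periodic event scheduling problem of Serafini and Ukovich [3], whose parameterized complexity is studied by Lindner and Reisch [4]. In that setting, extreme solutions are known to be described by spanning trees of tight constraints (Nachtigall [5]). A treatment through tropical polytopes, which includes rooted trees, is given in [6, Section 3.6]. Shifting all events on one side of a cut is the basic move of the modulo simplex method [7]. Our Proposition 1 is an instance of this tree structure, and we do not claim the principle as new. The theorem could be deduced from that polyhedral theory, or from Lenstra's algorithm for integer programs with few variables [8]. Our proof relies on none of these results.

### Contributions

We shift the two passages of a route through the link **separately**. A deadline and the absence of a collision then become the same kind of constraint, and a single subtraction handles both. The canonical form, the case analysis on periods, the linear programs and the rounding are no longer needed. Section 3 contains the whole proof. The other two FPT theorems of [1], for PAZL and for fixed offsets, follow from the same argument.

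We also show that, for datagrams of equal size, `ESCA` extends to PALL on star routed networks at the cost of a factor $2^{o(n)}$ in its bound. This answers the question of [1] asymptotically.

### Outline

Section 2 recalls the model. Section 3 proves the theorem. Section 4, which is not needed for that proof, gives the faster algorithm.

## 2 Modeling of the Problem

We write $[n]=\{0,\dots,n-1\}$, and $z \bmod P$ for the remainder of $z$ in $[P]$. All numbers in an instance are integers written in binary.

A **star routed network** consists of $n$ routes $r_i=(s_i,c_1,c_2,t_i)$, for $i\in[n]$, which share the two **contention points** $c_1$ and $c_2$. On $r_i$, a datagram needs time $e_i$ to go from $s_i$ to $c_1$, time $a_i$ to go from $c_1$ to $c_2$, and time $\lambda(r_i)$ for the whole route.

An **assignment** gives each route an integer **offset** $o_i$ and an integer **waiting time** $w_i\ge 0$. The datagram of $r_i$ then starts to go through $c_1$ and $c_2$ at the times

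$$x_i=o_i+e_i \qquad\text{and}\qquad y_i=x_i+a_i+w_i .$$

As in [1, Section 5], the waiting takes place before $c_2$ is used. From each of these two times, the datagram occupies the contention point for $\tau\geq 1$ consecutive time units, counted modulo the **period** $P\geq 1$. The assignment is **valid** if no two routes occupy the same contention point at the same time.

**Periodic Assignment for Low Latency** (PALL), on star routed networks

**Input:** A star routed network, a period $P$, a datagram size $\tau$ and a deadline $d(r_i)$ for each route.

**Question:** Is there a valid assignment with $\lambda(r_i)+w_i\le d(r_i)$ for all $i$?

The **margin** of $r_i$ is $m_i=d(r_i)-\lambda(r_i)$, so the deadline reads $w_i\le m_i$. The problem PAZL is the case where all margins are zero. The problem WTA is the variant where the offsets are part of the input.

## 3 Solving PALL on Star Routed Networks

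### 3.1 Passages and Slacks

We regard $x_0,\dots,x_{n-1},y_0,\dots,y_{n-1}$ as $2n$ unknowns in $\mathbb Z/P\mathbb Z$ and call them **passages**. Two distinct passages are **neighbors** if they have the same contention point or the same route. Each passage has exactly $n$ neighbors, and the graph of neighbors is connected.

To each ordered pair $(u,v)$ of neighbors we attach two integers.

| $(u,v)$ | $\alpha(u,v)$ | $\ell(u,v)$ |
|---|---|---|
| $(x_i,x_j)$ or $(y_i,y_j)$ | $\tau$ | $P-2\tau$ |
| $(x_i,y_i)$ | $a_i$ | $m_i$ |
| $(y_i,x_i)$ | $-a_i-m_i$ | $m_i$ |

The **slack** of $(u,v)$ is $s(u,v)=(v-u-\alpha(u,v)) \bmod P$. A **solution** is a choice of values for the passages such that

$$s(u,v)\le \ell(u,v)\qquad\text{for all ordered pairs of neighbors } (u,v). \tag{1}$$

For the first row, (1) says that $v-u$ is congruent to one of $\tau,\dots,P-\tau$, which means that the two datagrams do not collide. For each of the other two rows, it says that $y_i-x_i$ is congruent to one of $a_i,\dots,a_i+m_i$. In every case, **the conditions for $(u,v)$ and for $(v,u)$ are equivalent**.

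A valid assignment that meets the deadlines therefore gives a solution. Conversely, a solution gives such an assignment, with $o_i=(x_i-e_i)\bmod P$ and $w_i=s(x_i,y_i)$.

### 3.2 Compact Solutions

A solution is **compact** if $x_0=0$ and the graph of neighbors has a spanning tree, rooted at $x_0$, in which every passage $v$ with parent $u$ satisfies

$$v=u+\alpha(u,v). \tag{2}$$

The three rows of the table give the three meanings of (2): a datagram immediately follows another one, a route does not wait, or a route waits for its whole margin.

**Proposition 1.** *If there is a solution, then there is a compact solution.*

*Proof.* Take a solution and translate it so that $x_0=0$. We grow a tree $T$ satisfying (2), starting from $x_0$ alone.

Suppose that $T$ misses a passage. Among the pairs of neighbors $(u,v)$ with $u\in T$ and $v\notin T$, choose one of smallest slack $\varepsilon$. Subtract $\varepsilon$ from every passage outside $T$.

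Slacks within $T$, and within its complement, do not change. The slack of each pair leaving $T$ was at least $\varepsilon$, so it decreases by exactly $\varepsilon$. Condition (1) thus still holds for these pairs, and hence for the reversed pairs. We still have a solution, no passage of $T$ has moved, and the chosen pair now has slack zero. Add $v$ to $T$ as a child of $u$, and repeat. ∎

**Theorem 2.** *PALL on star routed networks is FPT in the number $n$ of routes. An instance $I$ can be solved in time $n^{2n-1}|I|^{O(1)}$.*

*Proof.* For each of the $2n-1$ passages other than $x_0$, choose one of its $n$ neighbors as its parent. If these choices form a tree rooted at $x_0$, set $x_0=0$, compute the other passages by (2), and test (1). Trying all $n^{2n-1}$ choices produces every compact solution. By Proposition 1, a solution is found whenever one exists. ∎

**Example.** Let $n=2$, $P=4$, $\tau=2$, $(a_0,m_0)=(0,1)$ and $(a_1,m_1)=(1,0)$. The tree $x_0\to x_1\to y_1\to y_0$ gives the values $0,2,3,1$, in this order. They satisfy (1), with waiting times $w_0=1$ and $w_1=0$.

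### 3.3 Consequences of the Proof

**Number of candidates.** Even this simple search needs asymptotically fewer than the $2^n(n!)^2$ cases of [1]. In a solution, two datagrams cannot both immediately follow the same datagram. The parent relation within each contention point is therefore a partial injection of $[n]$ into itself. These two injections determine the tree, because any remaining passage other than $x_0$ has the other passage of its route as its parent. The number of partial injections is

$$\sum_{k=0}^n\binom nk\frac{n!}{k!}\;\le\; n!\sum_{k\geq 0}\Big(\frac{n^{k/2}}{k!}\Big)^2\;\le\; n!\,e^{2\sqrt n}.$$

It is thus enough to test $(n!)^2e^{4\sqrt n}$ candidates.

**PAZL and WTA.** Theorem 2 contains PAZL on star routed networks as the case $m_i=0$. For WTA, all the $x_i$ are given. In the proof of Proposition 1, skip the translation and start with all the $x_i$ as roots, so that they never move. Each $y_i$ then chooses a parent, which leaves $n^n$ candidates. Hence WTA is also FPT on star routed networks, although the dedicated algorithm of [1] is faster.

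**Different sizes.** Suppose that the datagram of $r_i$ has size $\tau_i\ge1$. Replace the first row of the table by $\alpha=\tau_i$ and $\ell=P-\tau_i-\tau_j$. Condition (1) again expresses the absence of a collision, for either order of the pair. Proposition 1 and Theorem 2 then hold with the same proofs.

## 4 A Faster Algorithm

In this section all datagrams have size $\tau$. We assume that no margin is negative, since otherwise there is no solution.

The factor $(n!)^2$ appears because a route may be named twice, once at each contention point. Given a compact solution and its tree, call a route **tight** if an edge of the tree joins its two passages, and **loose** otherwise. A tight route needs to be named only once. A loose route need not be named at all, because its parameters $a_i$ and $m_i$ do not occur in (2). We only reserve room for the loose routes, and place them afterwards.

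### 4.1 Encoding Compact Solutions

A **word of type $j$**, for $0\le j\le n$, consists of $n-j$ distinct elements of $[n]$, $2j$ letters $\bullet$ and $n-j+1$ letters $\circ$, in any order. Its length is $2n+1$.

The procedure `Fill`$(c,t)$ takes a contention point $c$ and a time $t$ modulo $P$. It reads the next letter of the word and acts as follows.

- On $\circ$, it returns.
- On $\bullet$, it reserves the starting time $t$ at $c$ and calls `Fill`$(c,t+\tau)$.
- On $i\in[n]$, it places $r_i$. It sets $(x_i,y_i)=(t,\,t+a_i)$ if $c=c_1$, and $(x_i,y_i)=(t-a_i-m_i,\,t)$ if $c=c_2$. It then calls `Fill`$(c_1,x_i+\tau)$, followed by `Fill`$(c_2,y_i+\tau)$.

Without the letter $\bullet$, this is essentially the enumeration performed by `ESCA`. The solution in the example above corresponds to the word $\bullet\,1\circ\bullet\,\circ$.

**Lemma 3.** *Consider a compact solution whose tree has $j$ loose routes. There is a word of type $j$ on which* `Fill`$(c_1,0)$ *ends after reading exactly the whole word, places the tight routes as in the solution, and reserves exactly the times of the passages of the loose routes.*

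*Proof.* Contract the edge joining the two passages of each tight route. The nodes of the resulting tree are the tight routes and the passages of the loose routes. Each remaining edge goes from a passage $u$ to a passage at the same contention point and at time $u+\tau$. Since there is no collision, at most one such edge leaves each passage.

Write this tree in preorder, with $\circ$ for an absent subtree. A loose passage is written $\bullet$, followed by the subtree attached to it. A tight route $r_i$ is written $i$, followed by the subtrees attached to $x_i$ and to $y_i$. The word has $1+2j+2(n-j)=2n+1$ letters, so it has type $j$.

Call *entry* of a node its passage closest to the root. By induction from the root, `Fill` reads the letter of a node with the contention point and the time of its entry as arguments. Indeed, the other passage of a tight route is a child of the entry, so (2) gives it the value that `Fill` assigns. The entries of the attached subtrees then come $\tau$ after the passages to which they are attached, as in the recursive calls. ∎

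### 4.2 Placing the Loose Routes

**Theorem 4.** *An instance $I$ of PALL on a star routed network with $n$ routes and datagrams of equal size can be solved in time $4^n\,n!\;e^{2(2n+1)^{2/3}}\,|I|^{O(1)}$.*

*Proof.* For each $j$ and each word of type $j$, run `Fill`$(c_1,0)$. Keep the word only if the run ends after reading exactly the whole word, reserves $j$ times at each contention point, and creates no collision among the placed and reserved datagrams. The placed routes meet their deadlines by construction.

Let $X$ and $Y$ be the sets of times reserved at $c_1$ and $c_2$, and let $r_{i_1},\dots,r_{i_j}$ be the routes not yet placed. We distribute the reserved times by the usual dynamic programming over subsets [9]. For $X'\subseteq X$ and $Y'\subseteq Y$ of the same size $h$, let $D(X',Y')$ state that $r_{i_1},\dots,r_{i_h}$ can meet their deadlines while using each time of $X'$ and of $Y'$ exactly once.

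The value $D(\emptyset,\emptyset)$ is true. For $h\geq1$, the value $D(X',Y')$ is true if and only if there are $x\in X'$ and $y\in Y'$ with

$$(y-x-a_{i_h})\bmod P\le m_{i_h}\qquad\text{and}\qquad D(X'\setminus\{x\},\,Y'\setminus\{y\}).$$

We thus compute $D(X,Y)$, with a witness when it is true, in time $4^j|I|^{O(1)}$. If it is true, we have a solution. Conversely, if a solution exists, Proposition 1 and Lemma 3 give a word that is kept and for which $D(X,Y)$ is true.

The number of words of type $j$ is

$$\binom{2n+1}{2j}\binom{2(n-j)+1}{n-j}\frac{n!}{j!}\;\le\;\frac{(2n+1)^{2j}}{(2j)!}\;4^{n-j}\;\frac{n!}{j!}.$$

Let $q=(2n+1)^{2/3}$, so that $(2n+1)^{2j}=q^{2j}q^j$. Multiplying by $4^j$ and summing over $j$ bounds the running time, up to the polynomial factor, by

$$4^n\,n!\sum_{j=0}^n\frac{q^{2j}}{(2j)!}\cdot\frac{q^{j}}{j!}\;\le\;4^n\,n!\;e^{2q}. \qquad ∎$$

## 5 Conclusion

On a star routed network, any solution of PALL can be shifted until each of its times is obtained from another by one addition. Fixed-parameter tractability follows by trying all the ways this can happen. For datagrams of equal size, leaving the loose routes unnamed brings the bound within a subexponential factor of that of `ESCA`.

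This last gain is asymptotic. The algorithm of Section 4 uses exponential memory, and we have not implemented it. It remains to be seen whether the pruning rules of `ESCA` make it practical for ten to twenty routes. We also do not know whether PALL, or even PAZL, can be solved on star routed networks in time $2^{O(n)}|I|^{O(1)}$.

## References

[1] D. Barth, M. Guiraud, Y. Strozecki. Deterministic scheduling of periodic messages for low latency in Cloud RAN. arXiv:1801.07029. Section numbers refer to the revised version bearing this title.

[2] M. Guiraud, Y. Strozecki. Scheduling periodic messages on a shared link. arXiv:2002.07606.

[3] P. Serafini, W. Ukovich. A mathematical model for periodic scheduling problems. *SIAM Journal on Discrete Mathematics* 2 (1989), 550–581.

[4] N. Lindner, J. Reisch. An analysis of the parameterized complexity of periodic timetabling. *Journal of Scheduling* 25 (2022), 157–176.

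[5] K. Nachtigall. *Periodic Network Optimization and Fixed Interval Timetables*. Habilitation thesis, Universität Hildesheim, 1998.

[6] E. Bortoletto, N. Lindner, B. Masing. The tropical and zonotopal geometry of periodic timetables. arXiv:2204.13501.

[7] K. Nachtigall, J. Opitz. Solving periodic timetable optimisation problems by modulo simplex calculations. *Proceedings of ATMOS*, 2008.

[8] H. W. Lenstra, Jr. Integer programming with a fixed number of variables. *Mathematics of Operations Research* 8 (1983), 538–548.

[9] M. Held, R. M. Karp. A dynamic programming approach to sequencing problems. *Journal of the SIAM* 10 (1962), 196–210.
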